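# On the Optimal Weights of a Gaussian Perceptron in Linear Time and Subquadratic Memory, with Prescribed or Paged Data Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately a perceptron, single or multilayer, can be learned by a program whose time is linear in the size of the data and whose memory is small compared with the data. There are $\alpha N$ independent white Gaussian inputs of dimension $N$. The teacher has a fixed number of first-layer units with i.i.d. sub-Gaussian weights, followed by nondegenerate Gaussian noise and an arbitrary nonlinearity. The program makes $O(N^2)$ finite-precision reads of input entries and keeps $o(N^2)$ bits. It may read the entries in any prescribed order, or jump among $o(N)$ pages of entries as the data dictate. Its computations are unrestricted.**

**We show that, as $N\to\infty$, no such program improves on Bayes approximate message passing with vanishing extra side information. This holds for the weight error and for every bounded prediction criterion. Except at countably many levels of side information, the bound is approached by first-layer weights that do not depend on the criterion.**

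## I. Introduction

Feuer and Cristi [1] showed that, for jointly Gaussian data, the optimal weights of a perceptron point along the Wiener solution for almost any criterion. They sought this as a basis for adaptive algorithms, and left multilayer structures open. An algorithm, however, has only a finite record of examples and limited means of processing it. The corresponding question is which weights it can reach, and whether one choice still serves all criteria.

The best known efficient method in high dimension is Bayes approximate message passing (AMP) [2]. Its error can exceed the Bayes error [3], [4], and it is conjectured that no efficient method does better once a trace of side information is supplied. Celentano, Montanari, and Wu [5] proved this for first-order methods, which apply coordinatewise functions and multiply by the data matrix. Optimal on-line rules have been found within restricted classes [6], [7]. Lower bounds for arbitrary computations with bounded memory appear in [8]–[11]. They present the examples as a stream, once or repeatedly in the same order, and they do not locate the exact error.

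Here we prove the conjectured bound for arbitrary computations in linear time and subquadratic memory, *without the streaming restriction*. The result covers reshuffling, sampling with replacement, and access by columns or tiles. It also covers fully data-dependent selection among fixed mini-batches whose size grows with $N$, however slowly.

As in time–space bounds for branching programs [12], [13], we cut time into intervals and sort the entries by the intervals that read them. Those arguments go on to fix most of the input, which here would disclose the teacher. We instead remove the teacher from the data one class of entries at a time. This step, Theorem 2, is the main new ingredient. The reduction to it uses the Gaussian conditioning method of [14], [15].

## II. The Main Result

### A. Configuration and statement

Fix $k\ge1$, $\alpha>0$, $\sigma>0$, and $\lambda\ge0$, and let $n=\lfloor\alpha N\rfloor$. The teacher $\theta$ is an $N\times k$ matrix with independent rows from a fixed sub-Gaussian law with second-moment matrix $\Theta$. The $n\times N$ input matrix $X$ has independent standard normal entries. Put

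$$A=X/\sqrt N,\qquad z=A\theta+w,\qquad H=\lambda\theta+\sqrt\lambda\,G. \tag{1}$$

Here $w$ has independent $\mathcal N(0,\sigma^2)$ entries, and $G$ always denotes fresh standard normal noise. The training signal $d_i$ is obtained from the row $z_i$ through an arbitrary fixed channel, and $H$ is optional side information. For $k=1$, $\theta/\sqrt N$ is the Wiener solution for $z$. For $k>1$, the channel contains the upper layers of the teacher.

An algorithm knows the model and has free access to $d$, $H$, and a random seed. It reads entries of $X$ rounded to multiples of $2^{-\nu}$, where $\log_2N\le\nu=o(N)$. After each read it may update its state by any measurable rule. We call it *admissible* if it makes $O(N^2)$ reads, its state has $o(N^2)$ bits, and one of the following holds.

- **(a)** Its sequence of addresses is one of $e^{o(N)}$ lists fixed in advance.
- **(b)** The entries are divided in advance into $o(N)$ pages of $o(N^2)$ entries each, and it reads whole pages in any data-dependent order.

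The lists and pages may depend on $d$, $H$, and the seed.

Two functions of $k\times k$ matrices describe the answer. In their definitions $\theta$ and $z$ are single rows, written as columns. For $s\succeq0$ let

$$\mathcal V(s)=E\,\mathrm{Cov}(\theta\mid s\theta+s^{1/2}G). \tag{2}$$

For $0\preceq V\preceq\Theta$, let $C=V+\sigma^2I$, $\omega\sim\mathcal N(0,\Theta-V)$, and $z\mid\omega\sim\mathcal N(\omega,C)$. Put

$$g=C^{-1}(E[z\mid\omega,d]-\omega),\qquad F(V)=E\,gg^T\preceq\sigma^{-2}I. \tag{3}$$

Both functions are continuous, because the minimum error matrix in Gaussian noise is continuous in the signal-to-noise matrix (see, e.g., [16]). Both are decreasing. For $F$, the reason is that $g$ is a martingale as $\omega$ is refined by independent increments. Hence the AMP recursion

$$s_0=\lambda I,\qquad s_{t+1}=\lambda I+\alpha F(\mathcal V(s_t)) \tag{4}$$

increases to its least fixed point $s(\lambda)$. Let $V(\lambda)=\mathcal V(s(\lambda))$, and let $V(\lambda+)$ be its limit from the right. By monotonicity, $V(\lambda+)=V(\lambda)$ for all but countably many $\lambda$.

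*Theorem 1:* (i) The output $\hat\theta$ of any admissible algorithm satisfies, for every $a\in\mathbb R^k$,

$$\liminf_{N\to\infty}\frac1N E|(\theta-\hat\theta)a|^2\ \ge\ a^TV(\lambda+)a. \tag{5}$$

(ii) For each $\delta>0$, some admissible algorithm with $O(N\log N)$ bits has limiting error matrix at most $V(\lambda)+\delta I$.

Part (ii) is the familiar performance of AMP. The content lies in part (i).

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $P_E$ is orthogonal projection onto $E$, and $\varphi_\Gamma$ is the $\mathcal N(0,\Gamma)$ density. Constants $C_0$ do not depend on $N$ and may change from line to line.

### B. A centered problem

Let $\eta$ ($N\times k$) and $\chi$ ($n\times k$) be independent. Each has independent rows of mean zero and norm at most $\Delta$, not necessarily identically distributed. Let $\gamma$ be the law of an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Given $(\eta,\chi)$, draw $B$ from $\gamma$ conditioned on $B\eta+w=\chi$.

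A sequence of events is *rare* if its probabilities are eventually at most $e^{-cN}$ for some $c>0$. A matrix $Y$ is *hidden* from $T$ if $\{\langle h,Y\rangle>xN\}$ is rare for every $x>0$ and every function $h$ of $T$ with $|h|^2\le N$. Since $h$ may be chosen worst for each $N$, the bound is uniform in $h$. A union bound over a net then shows that

$$\{|P_EY|^2>xN\}\ \text{is rare} \tag{6}$$

for every subspace $E$ of dimension $o(N)$ determined by $T$.

*Theorem 2:* There is a $\beta\in(0,1]$, depending only on $k,\sigma,\alpha,\Delta$, with the following property. Fix $r$, $\tau$, and $\varepsilon$ with $(\tau+2)\sqrt\varepsilon\le\beta$. Let $I_1,\dots,I_r$ be nonrandom, possibly overlapping sets of positions, with $|I_j|\le\varepsilon N^2$ and $\sum_j|I_j|\le\tau N^2$. Let $M_j$ be a function of $M_1,\dots,M_{j-1}$ and the entries of $B$ in $I_j$, taking at most $2^S$ values, where $S=o(N^2)$. Then $\eta$ is hidden from $(M_1,\dots,M_r)$.

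To prepare the proof, divide the positions into $m=2^r$ *cells*, some possibly empty, according to which sets $I_j$ contain them. Write $B_U$ for $B$ with its entries outside $U$ set to zero. Split $w$ into independent terms $w_c$, one per cell, of variance $\sigma_0^2=\sigma^2/m$. Put $v_c=B_c\eta+w_c$ and $y=(\eta,\chi,(v_c)_c)$.

Given $y$, the matrices $B_c$ are independent, with densities relative to $\gamma$

$$\ell_c(B_c,y)=\prod_i\frac{\varphi_{\sigma_0^2I}(v_{c,i}-(B_c\eta)_i)}{\varphi_{\Gamma_{c,i}}(v_{c,i})},\qquad \Gamma_{c,i}=\sigma_0^2I+\frac1N\sum_{j:(i,j)\in c}\eta_j\eta_j^T. \tag{7}$$

Let $\psi_c$ be the matrix with rows $\Gamma_{c,i}^{-1}v_{c,i}$.

For a union $J$ of cells, let $\mathbb P_J$ be the law obtained by redrawing the entries outside $J$ independently from $\gamma$. Under $\mathbb P_J$, the density of $B$ given $(\eta,\chi)$ is

$$\ell=\prod_i\frac{\varphi_{\Lambda_i}(\chi_i-(B_J\eta)_i)}{\varphi_\Lambda(\chi_i)}\le e^{C_0N}, \tag{8}$$

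where $\Lambda=\sigma^2I+\eta^T\eta/N$ and $\Lambda_i=\sigma^2I+N^{-1}\sum_{j:(i,j)\notin J}\eta_j\eta_j^T$. By (8) and the Gaussian norm bound, the operator norm of each fixed $B_U$ is at most $C_0$ outside a rare event.

We will twice use the inequality

$$u^T\Gamma^{-1}u\ge2u^T\psi-\psi^T\Gamma\psi\qquad(\Gamma\succ0,\ \psi\text{ arbitrary}). \tag{9}$$

*Lemma 1:* There is a $\beta$, depending only on $k,\sigma,\alpha,\Delta$, such that if $|J|\le\beta N^2$, then under $\mathbb P_J$ the matrices $\eta$ and $\psi_c$, $c\subset J$, are hidden from $B$.

*Proof:* Let $\pi$ be the law of $(\eta,\chi)$, and let primes denote an independent copy. The integral $\kappa=\int\ell\ell'\,d\gamma$ is a product over rows. Its $i$th factor is a Gaussian density at $(\chi_i,\chi_i')$ divided by its two marginals. The covariance is at least $\sigma^2I$, has diagonal blocks $\Lambda,\Lambda'$, and has off-diagonal block

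$$\rho_i=\frac1N\sum_{j:(i,j)\in J}\eta_j\eta_j'^T.$$

A Schur complement bounds the determinant, and (9) bounds the exponent. Together they give

$$\log\kappa\le\sum_i\Big(\frac{|\rho_i|^2}{2\sigma^4}+\chi_i^T\Lambda^{-1}\rho_i\Lambda'^{-1}\chi_i'\Big).$$

Averaging over $\chi,\chi'$ by Hoeffding's lemma yields $E\kappa^2\le E\exp(C_0\sum_i|\rho_i|^2)$.

Let $p_i$ be the fraction of $J$ lying in row $i$. The entries of $\rho_i$ are sub-Gaussian with variance proxy $\Delta^4\beta p_i$. By convexity, for small $\beta$,

$$E\kappa^2\le\sum_{i:p_i>0}p_i\,E\exp(C_0|\rho_i|^2/p_i)\le2.$$

Now let $\mathcal E=\{\langle h(B),\eta\rangle>xN\}$ and $Z(B)=\int_{\mathcal E}\ell\,d\pi$. Then $|\int_{\mathcal E}\eta\,\ell\,d\pi|^2\ge x^2NZ^2$. Expand the square and separate the pairs with $\langle\eta,\eta'\rangle\le x^2N/2$. This gives

$$\mathbb P_J(\mathcal E)^2\le\int Z^2d\gamma\le\frac{2\Delta^2}{x^2}E\big[\kappa;\ \langle\eta,\eta'\rangle>x^2N/2\big].$$

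The right side is exponentially small, by the Cauchy–Schwarz and Hoeffding inequalities. Thus $\eta$ is hidden, and the same argument shows that $\chi$ is hidden.

Given $(\eta,\chi,B)$, the rows of $w_c$ are independent Gaussians with covariance at most $\sigma_0^2I$ and means $\sigma_0^2\Lambda_i^{-1}(\chi_i-(B_J\eta)_i)$. For any $x>0$, it is rare that some $\Lambda_i$ or $\Gamma_{c,i}$ differs from its mean by more than $x$. So, outside a rare event and up to an arbitrarily small multiple of $\sqrt N$, $\psi_c$ is a sum of two terms. One is a linear function of $(\eta,\chi)$ that is determined by $B$ and has bounded norm. The other is a conditionally centered Gaussian with bounded covariance. Both are hidden. □

The next lemma shows that a constraint of $o(N^2)$ bits on one cell has little effect on the likelihood of a hidden signal.

*Lemma 2:* Suppose that, given a variable $\mathcal G$, the pair $(y,B_c)$ has law

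$$R(dy)\,\ell_c(B_c,y)\,\gamma(dB_c\mid\Omega), \tag{10}$$

where the measure $R$ and the set $\Omega$ depend on $\mathcal G$. Put $L(y)=\int\ell_c(B_c,y)\,\gamma(dB_c\mid\Omega)$. Assume that

1. $E\log(1/\gamma(\Omega))=o(N^2)$;
2. $E|\psi_c|^2=O(N)$;
3. $E|P_{E_1}\eta|^2+E|P_{E_2}\psi_c|^2=o(N)$ for all subspaces $E_1,E_2$ of dimension $o(N)$ determined by $(\mathcal G,B_c)$.

Then $E\log L\le o(N)$.

*Proof:* Choose integers $q=o(p)$ and $p=o(N)$ with $E\log(1/\gamma(\Omega))=o(qN)$. Draw $y_1,\dots,y_q$ independently from the conditional law of $y$ given $(\mathcal G,B_c)$. Put

$$Z=\int\ell_c\,dR,\qquad\kappa=\int\prod_a\ell_c(B_c,y_a)\,d\gamma.$$

Given $\mathcal G$, the law of $(B_c,y_1,\dots,y_q)$ is

$$\gamma(dB_c\mid\Omega)\,Z^{1-q}\prod_aR(dy_a)\,\ell_c(B_c,y_a).$$

Compare it with the law that draws the $y_a$ independently from $L\,dR$, and then draws $B_c$ from $\kappa^{-1}\prod_a\ell_c(B_c,y_a)\,d\gamma$. The relative entropy is nonnegative. So is $E\log Z$, which is itself a relative entropy. Therefore

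$$qE\log L\le E\log(1/\gamma(\Omega))+E\log\kappa. \tag{11}$$

It remains to prove that $E\log\kappa\le o(qN)$. Condition on $(\mathcal G,B_c)$ and fix a row $i$. Let $\phi_a$ be the $a$th copy of $\eta/\sqrt N$, with rows $j$ such that $(i,j)\notin c$ set to zero. Let $u_a$ be the $a$th copy of $v_{c,i}$, and stack these into a vector $u$. Let $\Gamma$ have blocks $\Gamma_{ab}=\phi_a^T\phi_b+\delta_{ab}\sigma_0^2I$. Twice the contribution of row $i$ to $\log\kappa$ is

$$\Big[\sum_a\log\det\Gamma_{aa}-\log\det\Gamma\Big]+\Big[\sum_au_a^T\Gamma_{aa}^{-1}u_a-u^T\Gamma^{-1}u\Big]. \tag{12}$$

By successive Schur complements, the first bracket is at most $\sigma_0^{-2}\sum_a|P_a\phi_a|^2$, where $P_a$ projects onto the columns of the earlier $\phi_b$. Since $\phi_a$ is independent of $P_a$, the mean of this sum is at most $q\,E|P_{E_1}\eta|^2/(N\sigma_0^2)$. Here $E_1$ is the leading $qk$-dimensional eigenspace of the conditional matrix $E\eta\eta^T$.

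For the second bracket, consider the operator $f\mapsto E[\eta f]$ on square-integrable scalar functions of $y$. Its squared Hilbert–Schmidt norm is at most $\Delta^2N$. Let $\Pi$ project onto its $p$ leading singular functions. Then

$$|E[\eta f]|^2\le(\Delta^2N/p)\,Ef^2\qquad\text{whenever }\Pi f=0.$$

Apply (9) with the vector whose $a$th block is $(1-\Pi)\psi_{c,i}$, evaluated at $y_a$. The diagonal blocks of $\Gamma$ leave an error involving $\Pi\psi_{c,i}$. The off-diagonal terms factor by independence, and the last display bounds them. The second bracket thus has mean at most

$$q(\sigma_0^2+\Delta^2)\,E|\Pi\psi_{c,i}|^2+\frac{q^2k\Delta^2}{p}\,E|\psi_{c,i}|^2.$$

The columns of $\Pi\psi_c$ lie in a subspace $E_2$ of dimension at most $pk$, determined by $(\mathcal G,B_c)$. Hence $E|\Pi\psi_c|^2\le E|P_{E_2}\psi_c|^2$. Summing over rows and removing the conditioning,

$$E\log\kappa\le C_0q\Big(E|P_{E_1}\eta|^2+E|P_{E_2}\psi_c|^2+\frac qpE|\psi_c|^2\Big)=o(qN).\qquad\square$$

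*Proof of Theorem 2:* Write $T_j=(M_1,\dots,M_j)$. Let $U_0$ be the union of the cells lying in more than $\varepsilon^{-1/2}$ of the sets $I_1,\dots,I_r$. Then $|U_0|\le\tau\sqrt\varepsilon N^2$. We prove the following by induction on $j$.

*Claim $j$:* For all unions of cells $J$ and $U\supset U_0$, an event determined by $(y,T_j,B_U)$ that is rare under $\mathbb P_{J\cap U}$ is rare under $\mathbb P_J$.

For $j=0$ the two laws agree on these variables. Assume Claim $j-1$, and fix a cell $c\subset J\setminus U_0$. We show that an event determined by $y$, $T_j$, and the entries outside $c$ is rare under $\mathbb P_J$ if it is rare under $\mathbb P_{J\setminus c}$. Removing the cells of $J\setminus U$ in turn then gives Claim $j$.

Let $U_c$ be the union of those of $I_1,\dots,I_j$ that contain $c$. If there are none, there is nothing to prove. Otherwise put $\mathcal G=(T_j,B_{U_c\setminus c})$. Let $\Omega$ be the set of values of $B_c$ for which the steps that read $c$ return their recorded messages.The other steps do not involve $B_c$, and the cells are independent given $y$. Consequently (10) holds under $\mathbb P_J$. Moreover, $L$ is the likelihood ratio of $\mathbb P_J$ to $\mathbb P_{J\setminus c}$ on the events in question. It therefore suffices to show that $\{L>e^{xN}\}$ is rare under $\mathbb P_J$ for every $x>0$.

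The pair $(\mathcal G,B_c)$ is a function of the *earlier* messages $T_{j-1}$ and of $B_{U'}$, where

$$U'=U_0\cup U_c\cup I_j,\qquad|U'|\le(\tau+2)\sqrt\varepsilon N^2\le\beta N^2.$$

Apply Lemma 1 to $J\cap U'$, and then Claim $j-1$. It follows that $\eta$ and $\psi_c$ are hidden from $(\mathcal G,B_c)$ under $\mathbb P_J$. The set $U'$ does not involve $U$, so the exposed sets do not grow during the induction.

Suppose that $\{L>e^{xN}\}$ has probability $e^{-o(N)}$ along a subsequence, and condition on this event. It is determined by $(\mathcal G,y)$, so only $R$ changes in (10). Rare events remain rare.

Under $\mathbb P_J$ and given $(\eta,\chi)$, the rows of $v_c$ are independent Gaussians with bounded means and covariances. Hence $|\psi_c|^2/N$ has bounded second moment even after the conditioning. With (6), this gives hypotheses 2 and 3 of Lemma 2.

For hypothesis 1, fix the entries outside $c$. The possible values of $T_j$ then partition the values of $B_c$ into at most $2^{rS}$ sets $\Omega$. So $\{\gamma(\Omega)<e^{-t}\}$ has $\gamma$-probability at most $2^{rS}e^{-t}$. By (8), the conditioned law of $B$ has density at most $e^{C_0N}$. Thus $E\log(1/\gamma(\Omega))\le rS+O(N)$.

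Lemma 2 now contradicts $\log L>xN$, which proves Claim $j$. Finally, take Claim $r$ with $J$ the set of all positions and $U=U_0$, and apply Lemma 1. □

### C. Reduction to the centered problem

We next show that the problem left after running AMP is nearly centered. We describe AMP as a sequence of orthonormal queries, first in an idealized model with two independent sides.

The *weight side* consists of one row $\theta$, observed through its row of $H$ and answers $\zeta_1,\zeta_2,\dots$. The *example side* consists of $z\sim\mathcal N(0,\Theta+\sigma^2I)$, observed through $d$ and answers $\xi_1,\xi_2,\dots$. We also allow a fixed function of $\theta$ and a fixed function of $z$ as initial observations, with (2) and (3) modified accordingly. Let $W$ and $\hat z$ be the current conditional means of $\theta$ and $z$.

A *right query* $a_j$ is a function of the current weight-side observations, with $Ea_ia_j=\delta_{ij}$. Put $b_j=E\theta a_j$. The right queries already answered define

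$$\omega=\sum_ib_i\xi_i,\qquad C=\Theta+\sigma^2I-\sum_ib_ib_i^T,\qquad g=C^{-1}(\hat z-\omega).$$

Given $z$ and the past, the next answer is

$$\xi_j\sim\mathcal N\big(b_j^TC^{-1}(z-\omega),\ 1-b_j^TC^{-1}b_j\big). \tag{13}$$

Bessel's inequality keeps $C\succeq\sigma^2I$ after every query, so this variance is positive. Inductively, the $\xi_i$ are independent standard normals, and $z-\omega\sim\mathcal N(0,C)$ is independent of them.

A *left query* $t_l$ is a function of the current example-side observations, with $\alpha Et_it_l=\delta_{il}$. Its answer is

$$\zeta_l=e_l^T\theta+G,\qquad e_l=\alpha E[t_lg]. \tag{14}$$

Since $g$ is a martingale, $e_l$ is unchanged if computed with a later $g$. The weight side has signal-to-noise matrix $s=\lambda I+\sum_le_le_l^T$.

Alternate two steps. First add right queries until their span contains the components of $W$. Then add left queries until their span contains the components of $g$. By Parseval's identity, the first step leaves $C=\mathcal V(s)+\sigma^2I$ and the second leaves $s=\lambda I+\alpha Egg^T$. This reproduces (4).

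Stop after a right step, with $s=s_t$. The part $g^\perp$ of $g$ orthogonal to the left queries then satisfies

$$\alpha E|g^\perp|^2=\operatorname{tr}(s_{t+1}-s_t)\longrightarrow0\qquad(t\to\infty). \tag{15}$$

All the variables are sub-Gaussian, being linear combinations of conditional means of sub-Gaussian variables. Let $\mathbb Q$ be the law of $N$ independent weight sides and $n$ independent example sides.

On the actual data, apply the same functions row by row. Orthogonalize the query vectors by Gram–Schmidt and scale them to length $\sqrt N$, obtaining $a_j'$ and $t_l'$. If a remainder is zero, use any orthogonal direction. Let $\mathcal S$ and $\mathcal T$ be the spans of the right and left vectors already used. Define the answers by

$$\begin{aligned}\xi_j&=P_{\mathcal T}^\perp Aa_j'+P_{\mathcal T}G+\textstyle\sum_l\alpha E[\xi_jt_l]\,t_l',\\ \zeta_l&=P_{\mathcal S}^\perp A^Tt_l'+P_{\mathcal S}G+\textstyle\sum_jE[\zeta_la_j]\,a_j'.\end{aligned} \tag{16}$$

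The sums run over earlier queries, and their coefficients come from the idealized model. Let $K$ collect all observations and answers, and let $\mathbb P$ be the actual law of $(\theta,z,K)$.

The variable $K$ determines $A^K=A-\tilde A$, where $\tilde A=P_{\mathcal T}^\perp AP_{\mathcal S}^\perp$. Each query is determined by earlier observations. Hence, given $(\theta,z,K)$, the matrix $\tilde A$ is a projected $\gamma$-matrix conditioned on

$$\tilde A\theta^\perp+P_{\mathcal T}^\perp w=u,\qquad\theta^\perp=P_{\mathcal S}^\perp\theta,\qquad u=P_{\mathcal T}^\perp(z-AP_{\mathcal S}\theta). \tag{17}$$

Put $\hat C=\sigma^2I+\theta^{\perp T}\theta^\perp/N$. Then $\tilde A$ has mean $u\hat C^{-1}\theta^{\perp T}/N$. In an orthonormal basis of $\mathcal T^\perp$ its rows are independent, with covariance

$$N^{-1}\big(P_{\mathcal S}^\perp-\theta^\perp\hat C^{-1}\theta^{\perp T}/N\big). \tag{18}$$

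*Lemma 3:* For fixed $t$, $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(N)$. Moreover, under $\mathbb P$, the average over rows of a product of two $\mathbb Q$-sub-Gaussian variables from the same side converges in $L^1$ to its idealized mean.

*Proof:* The second assertion follows from the first. Indeed, the entropy inequality bounds the mean absolute deviation by $(\mathrm{KL}+\log2)/(xN)+C_0x$ for every small $x>0$.

We prove the first assertion by the chain rule, one query at a time. Initially the only difference between the laws is that the rows of $z$ have covariance $\sigma^2I+\theta^T\theta/N$ instead of $\sigma^2I+\Theta$. This costs $O(1)$.

Assume the lemma for the queries so far, and write $f\approx f'$ when $E|f-f'|^2=o(N)$. The second assertion gives

$$a_j'\approx a_j,\quad t_l'\approx t_l,\quad\hat b_j:=\theta^Ta_j'/N\to b_j,\quad\hat C\to C,\quad u\approx P_{\mathcal T}^\perp(z-\omega).$$

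The bound $|u|\le|z|+\|A\|\,|\theta|$ supplies the uniform integrability needed here and below.

For a new right query, the conditional mean of (16) is

$$u\hat C^{-1}\hat b_j+\sum_l\alpha E[\xi_jt_l]\,t_l'\ \approx\ (z-\omega)C^{-1}b_j.$$

The two terms on the left approximate the components of the right side in $\mathcal T^\perp$ and $\mathcal T$, respectively. The conditional covariance is $(1-\hat b_j^T\hat C^{-1}\hat b_j)P_{\mathcal T}^\perp+P_{\mathcal T}$.

For a new left query, the conditional mean is

$$\theta^\perp\hat C^{-1}u^Tt_l'/N+\sum_j(b_j^Te_l)\,a_j'\ \approx\ \theta e_l,$$

and the conditional covariance is $I-\theta^\perp\hat C^{-1}\theta^{\perp T}/N$.

In both cases the eigenvalues lie between $\sigma^2/(\sigma^2+|\theta|^2/N)$ and $1$. All but boundedly many converge to the variance in (13) or (14). The formula for Gaussian relative entropy therefore gives an increment $o(N)$. □

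*Proof of Theorem 1:* (i) The proof has three steps.

*Step 1: Bounded residuals.* Tile $\mathbb R^k$ by cubes of side $D$, one of them centered at the origin. Disclose the cube containing each row of $\theta$ and each row of $z$. This replaces $\mathcal V,F$ by functions $\mathcal V_D,F_D$.

These converge uniformly to $\mathcal V,F$ as $D\to\infty$. To see this, let $Y$ be a row of $\theta$ or $z$. An estimator that always presumes the central cube loses at most

$$E\big[(|Y|+\sqrt kD)^2;\ Y\text{ is outside that cube}\big]$$

against one that is told the cube. Also, $F=C^{-1}(C-E\,\mathrm{Cov}(z\mid\omega,d))C^{-1}$.

Fix $\delta>0$, and take $D$ so large that $\mathcal V_D\succeq\mathcal V-\delta I$ and $\alpha F_D\circ\mathcal V_D\preceq\alpha F\circ\mathcal V+\delta I$. By induction, the modified recursion satisfies $s_t\preceq s(\lambda+\delta)$. Its errors $\mathcal V_D(s_t)$ therefore decrease to a limit

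$$V_D\succeq V(\lambda+\delta)-\delta I. \tag{19}$$

Put $\eta=\theta-W$ and $\chi=z-\hat z$. Under $\mathbb Q$ and given $K$, their rows are independent, centered, and bounded by $\Delta=\sqrt kD$.

*Step 2: Comparison of laws.* Define a reference law as follows. Draw $K$ from its actual law, $(\theta,z)$ from $\mathbb Q(\cdot\mid K)$, and $B$ from the centered problem for $(\eta,\chi)$. Set $\tilde A=P_{\mathcal T}^\perp BP_{\mathcal S}^\perp$.

The columns of $W$ lie in $\mathcal S$, so $P_{\mathcal S}^\perp\eta=\theta^\perp$. Thus $\tilde A$ again has the conditional law (17), with two changes. The matrix $u$ is replaced by $P_{\mathcal T}^\perp\chi$, and the noise covariance is increased by $\eta^TP_{\mathcal S}\eta/N$. Since $|\theta^\perp|^2\le\Delta^2N$ and $\sigma>0$, the relative entropy between the two Gaussian laws is at most

$$C_0\big(|u-P_{\mathcal T}^\perp\chi|^2+|P_{\mathcal S}\eta|^2\big),$$

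with $C_0$ independent of $t$.

By Lemma 3, $P_{\mathcal S}\eta\approx0$ and $u-P_{\mathcal T}^\perp\chi\approx P_{\mathcal T}^\perp gC$. The actual law of $(K,\theta,z,\tilde A)$ therefore has relative entropy at most

$$\big(C_0\operatorname{tr}(s_{t+1}-s_t)+o(1)\big)N$$

from the reference law. Let $t\to\infty$ sufficiently slowly with $N$. By (15) the relative entropy is then $o(N)$, and

$$\eta^T\eta/N\to V_D,\qquad W^TW/N\to\Theta-V_D\qquad\text{in }L^1. \tag{20}$$

Extend the actual law to $B$ using the reference conditional law, which leaves the relative entropy unchanged. Every event that is rare under the reference law now has actual probability tending to zero.

*Step 3: Simulation.* Fix $K$ and the seed. An entry of $A=A^K+P_{\mathcal T}^\perp BP_{\mathcal S}^\perp$ is determined by the same entry of $B$ and the vectors $Ba_j'$ and $B^Tt_l'$. One preliminary pass over $B$ computes these vectors to accuracy $2^{-\nu}N^{-10}$, apart from a rare overflow. If $t$ grows slowly enough, this takes $o(N^2)$ bits.

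We can then simulate the algorithm by reading $B$ in place of $X$. A rounded value can be wrong only if an entry of $X$ lies within $2^{-\nu}N^{-7}$ of a rounding boundary. Under the actual law this has probability $o(1)$.

Let $\tau N^2$ bound the total number of reads, and choose $\varepsilon$ as in Theorem 2. Cut the simulation into a bounded number $r$ of intervals, each with at most $\varepsilon N^2$ reads. In case (b), cut at page boundaries. Let $I_j$ be the positions read in interval $j$, and let $M_j$ be the state and clock at its end.

In both cases, $(I_1,\dots,I_r)$ has only $e^{o(N)}$ possible values. In case (b) this is because each $I_j$ after the preliminary pass is a union of pages. For each possible value, apply Theorem 2 to the simulation that aborts if it departs from those sets. The exponential bound is uniform over $K$, the seed, and the sets, because the theorem applies to the worst choice for each $N$. A union bound shows that, under the reference law, $\eta$ is hidden from $K$, the seed, and the final state taken together.

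By Step 2, under the actual law,

$$\langle h,\eta\rangle/N\to0\quad\text{in }L^2 \tag{21}$$

for every function $h$ of these variables with $|h|^2\le N$. The convergence is in $L^2$ because $\eta$ has bounded rows.

Let $e$ be a unit vector along $(\hat\theta-W)a$. Then

$$|(\theta-\hat\theta)a|^2\ge|\eta a|^2-(e^T\eta a)^2.$$

Combine (19)–(21) and let $\delta\to0$ to obtain (5).

(ii) Run (16) without the cubes, for a large fixed $t$. By Lemma 3 the error matrix of $W$ tends to $\mathcal V(s_t)$. Each query takes one pass and stores $O(N)$ numbers.

For finite precision, approximate each query function, and $W$, in $L^2(\mathbb Q)$ by a bounded function that is Lipschitz in the earlier answers. Lemma 3 transfers these approximations to the data. With probability tending to one, Gram–Schmidt and multiplication by $A$ are Lipschitz near the exact vectors, on the scale $\sqrt N$. Rounding changes $A$ by $o(1)$ in operator norm. Choosing the accuracies from the last query backward therefore reproduces $W$ to within any fixed multiple of $\sqrt N$, with $O(\log N)$ bits per number. □

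### D. Arbitrary criteria

Let $f(\hat d,d)$ be any bounded measurable criterion for predicting the training signal of a fresh input $x$. With $(\omega,d)$ as in (3), define

$$J_f(V)=E\inf_{\hat d}E[f(\hat d,d)\mid\omega].$$

*Corollary 1:* Any prediction computed from $x$ and the final state of an admissible algorithm satisfies

$$\liminf_{N\to\infty}Ef(\hat d,d)\ge J_f(V(\lambda+)).$$

The weights of Theorem 1(ii), followed by a possibly randomized output nonlinearity, approach $J_f(V(\lambda))$. Only that nonlinearity depends on $f$.

*Proof:* Let $\mathcal F$ consist of $K$, the seed, and the final state. Let $\eta'$ be a conditionally independent copy of $\eta$ given $\mathcal F$. By (21), the largest eigenvalue of $E[\eta\eta^T\mid\mathcal F]$ has mean $o(N)$. Its trace is $O(N)$, so $\eta^T\eta'/N\to0$ in $L^2$.

Put $\omega=W^Tx/\sqrt N$ and $C=V_D+\sigma^2I$. Let $p$ be the density of $z-\omega$ for the fresh example, given $(\mathcal F,x)$. Gaussian integration and (20) give

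$$E\|p-\varphi_C\|_2^2=E\varphi_{2\sigma^2I+(\eta-\eta')^T(\eta-\eta')/N}(0)-2E\varphi_{\sigma^2I+C+\eta^T\eta/N}(0)+\varphi_{2C}(0)\to0.$$

Both functions are probability densities and $\varphi_C$ is fixed, so the convergence also holds in $L^1$.

The risk of a fixed prediction under $z\sim\mathcal N(\omega,C)$ is continuous in $(\omega,C)$, uniformly over predictions. Hence the limiting risk is at least $J_f(V_D)$, and $J_f$ is continuous. It is also increasing, since a larger $V$ corresponds to a degraded $\omega$. The lower bound now follows from (19).

For attainment, a partition of unity gives a nearly optimal rule that chooses among finitely many predictions, with probabilities continuous in $\omega$. Its risk is continuous in the covariance of $(z,\omega)$, which Lemma 3 determines. □

Two choices of teacher illustrate the result. In both, the weights are standard normal.

*Case 1.* $k=1$ and $d=z$ (the linear filter).

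Here $\mathcal V(s)=1/(1+s)$ and $F(V)=1/(V+\sigma^2)$. Thus $V(\lambda+)=V(\lambda)$ is the unique positive root of

$$\frac1V=1+\lambda+\frac{\alpha}{V+\sigma^2}.$$

This is the limiting error of the unrestricted Bayes estimator, so the limits on time and memory cost nothing.

*Case 2.* $k\ge3$ and $d=\operatorname{sgn}(z_1\cdots z_k)$ (the parity machine).

For $V=vI$, put $m_l=E[\operatorname{sgn}z_l\mid\omega_l]$. Then $\Pr(d\mid\omega)=(1+d\prod_lm_l)/2$, and $g$ is the gradient of its logarithm. By symmetry $F(vI)$ is a multiple of $I$, with

$$F_{11}=E\,\frac{(m_1')^2\prod_{l>1}m_l^2}{1-\prod_lm_l^2}\le C_0(1-v)^{k-1}.$$

We used $(m_1')^2/(1-m_1^2)\le\sigma^{-2}$ and $Em_l^2\le C_0(1-v)$.

Since $1-v\le s$, recursion (4) gives $s(\lambda)\preceq2\lambda I$ for small $\lambda$. Hence $V(0+)=I$, a known failure of AMP [17]. By Corollary 1, with $\lambda=0$, *no admissible algorithm has limiting error probability below $1/2$, for any $\alpha$*.

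On the other hand, the classifiers $\operatorname{sgn}\prod_l(W_l^Tx)$ have VC dimension $O(N)$, and the teacher's error is bounded below $1/2$. For large $\alpha$, unrestricted minimization of the training error therefore does strictly better than chance.

## III. Conclusion

For the Gaussian perceptron (1), AMP with vanishing extra side information sets the limit for all admissible programs. Where that limit is attainable, the first-layer weights need not depend on the criterion, as in [1].

The proof requires $\sigma>0$, linear time, and one of the addressing conditions (a) or (b). It does not cover unrestricted data-dependent access to single examples, because the possible access patterns are then too many for the union bound in Step 3. That case remains open, as does the conjecture for general polynomial time.
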